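# Instance-Wise Lower Bounds for Away-Step and Pairwise Frank-Wolfe on Smooth Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for away-step, pairwise and blended pairwise Frank-Wolfe that hold on *every* instance in which the objective and the set are smooth and strongly convex and the unconstrained minimizer $p$ lies on the boundary. Take any dimension, any start, and any step sizes that do not increase the objective. Unless $p$ itself enters the active set, the errors satisfy $\sum_t\sqrt{f(x_t)-f(p)}=\infty$, which excludes every rate $\mathcal O(t^{-2-\zeta})$ with $\zeta>0$. For the away-step method, the error is moreover $\Omega(1/t^2)$ infinitely often, matching its upper bound under exact line search or short steps. With either of these two rules, all three methods need $\Omega(1/\sqrt\varepsilon)$ iterations to project a boundary point onto the Euclidean ball, from every boundary start at a distance of order $\varepsilon^{1/4}$ from it. The proofs rest on the direction-selection inequality that makes these methods converge linearly on polytopes.

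## 1 Introduction

The Frank-Wolfe (FW) algorithm (Frank & Wolfe, 1956) uses a linear minimization oracle (LMO) to solve

$$\min_{x\in\mathcal X} f(x) \tag{$\mathcal P$}$$

over a compact convex set $\mathcal X\subset\mathbb R^d$. Suppose that $f$ and $\mathcal X$ are smooth and strongly convex, and let $p$ be the unconstrained minimizer of $f$. Convergence is linear if $p$ is interior to $\mathcal X$ (Wolfe, 1970; Guélat & Marcotte, 1986) or outside it (Levitin & Polyak, 1966). For $p\in\partial\mathcal X$, the guarantee is $\mathcal O(1/t^2)$ (Garber & Hazan, 2015). Halbey et al. (2026a) proved that it is tight on the problem

$$\min_{\|x\|\le1}\|x-p\|^2,\qquad\|p\|=1. \tag{$\mathcal P_B$}$$

Their lower bound has two limitations. First, it needs a very precisely chosen start. The other runs in their experiments make sudden *jumps* and have error closer to $t^{-4}$. Second, it covers only vanilla FW, and they ask whether variants can escape it. The obvious candidates are the away-step (AFW), pairwise (PFW) and blended pairwise (BPCG) methods, which cure slow convergence at the boundary of a polytope.

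We show that these variants do not escape, and that no special instance or start is needed to make them slow. The mechanism is easiest to see for PFW on $(\mathcal P_B)$. An exact line search step transfers weight at most $\|x_t-p\|/2$ between two atoms. Since $p$ is an extreme point, every other atom must eventually lose its weight. If $p$ never becomes an atom, the total weight transferred is therefore infinite, and $\sum_t\|x_t-p\|=\infty$.

AFW and BPCG are harder, because they can jump and move almost all weight in one step. Our main task is to show that their selection rules prevent them from exploiting such jumps repeatedly.

**Contributions.** All results assume that $f$ and $\mathcal X$ are smooth and strongly convex and that $p\in\partial\mathcal X$.

1. Every monotone run of the three methods in which $p$ never becomes active satisfies $\sum_t\sqrt{f(x_t)-f(p)}=\infty$. For AFW, also $\limsup_t t^2(f(x_t)-f(p))>0$, with a constant independent of the start and the dimension (Theorem 8).
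2. AFW with exact line search either terminates or has order exactly $1/t^2$ in this $\limsup$ sense (Corollary 9). For sets with a strongly convex $C^2$ defining function, an arbitrarily small perturbation makes termination fail from almost every boundary start (Proposition 10).
3. With exact line search or short steps, an $\Omega(1/T^2)$ bound holds at every horizon $T$, from an explicit open set of boundary starts that depends on $T$. This needs no assumption on the active set. We prove it for PFW on every instance, and for all three methods on $(\mathcal P_B)$ (Theorem 11).

**Related Works.** Away steps are due to Wolfe (1970), pairwise steps to Mitchell et al. (1974), and BPCG to Tsuji et al. (2022). Lacoste-Julien & Jaggi (2015) proved global linear rates for AFW and PFW on polytopes.

The closest work is that of Halbey et al. (2026a), from which we take the model problem and the view that jumps drive fast convergence. Pokutta (2026a) showed that infinite trajectories with their slow envelope exist, but that the corresponding starts have planar measure zero. Halbey et al. (2026b) treated vanilla FW on $\ell_q$ balls with $q\ge3$, and asked whether AFW and PFW bypass that bound. We answer the strongly convex counterpart of this question.

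Grimmer & Liu (2026) and Pokutta (2026a,b) proved lower bounds for general LMO methods, in dimensions that grow with the horizon. At fixed curvature these have order $T^{-4}$, and Pokutta (2026b) gives a method attaining that order. The same paper proves $\Omega(T^{-2})$ for fully corrective FW on a body chosen for each horizon. All these bounds concern specially constructed instances.

The form of our first bound goes back to the zigzagging results of Canon & Cullum (1968) and Wolfe (1970) for vanilla FW on polytopes. So does the idea that removing old weight forces the series of step sizes to diverge.

| Result | Methods | Instances | Error |
|---|---|---|---|
| Halbey et al. (2026a) | FW | ball, special start | $\Omega(t^{-2})$ for $t\le T$ |
| Pokutta (2026b) | fully corrective FW | one per horizon | $\Omega(T^{-2})$ |
| Pokutta (2026b) | all LMO methods | dimension $\Theta(T)$ | $\Omega(T^{-4})$ |
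| **Theorem 8(a)** | AFW, PFW, BPCG | all, any start† | $\Omega(t^{-2}\log^{-2-\zeta}t)$ infinitely often |
| **Theorem 8(b)** | AFW | all, any start† | $\Omega(t^{-2})$ infinitely often |

† Smooth, strongly convex instances with $p\in\partial\mathcal X$, and monotone runs in which $p$ is never active.

**Preliminaries.** Norms are Euclidean, $d\ge2$, and $B_r(x)$ is a closed ball. We call $(f,\mathcal X)$ a *boundary instance* if the following hold:

- $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth.
- $\nabla f(p)=0$ for some $p\in\partial\mathcal X$.
- There are radii $0<\beta\le\alpha$ such that $B_\beta(y-\beta n)\subset\mathcal X\subset B_\alpha(y-\alpha n)$ for every $y\in\partial\mathcal X$ with outer unit normal $n$.

We write $\kappa=L/\mu$. Statements marked [↓] are proved in the appendix.

## 2 Problem Setup

Rescaling the space and the objective, we assume $\alpha=1$, $\mu=2$ and $f(p)=0$. Then $\beta\le1$ and $L=2\kappa$. Only the statements of Section 4 use the original units. The residual $r_t=\sqrt{f(x_t)}$ satisfies

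$$\|x_t-p\|\le r_t\le\sqrt\kappa\,\|x_t-p\|,\qquad 2r_t\le\|\nabla f(x_t)\|\le2\sqrt\kappa\,r_t. \tag{1}$$

The methods maintain a finitely supported probability measure $\lambda_t$ on $\partial\mathcal X$ with mean $x_t$. Its support $S_t$ is the *active set*, and its elements are *atoms*. We write $\mathbb E_t$ for expectation over $Y\sim\lambda_t$, and $\mathbf 1_y$ for the point mass at $y$. A *boundary start* means $\lambda_0=\mathbf 1_{x_0}$. Otherwise $\lambda_0$ is arbitrary.

A run stops if $x_t=p$. If $x_t\ne p$, let $n_t=-\nabla f(x_t)/\|\nabla f(x_t)\|$, and let $v_t$ be the LMO answer, which maximizes $\langle n_t,\cdot\rangle$ over $\mathcal X$. Define

$$h_t(y)=\langle n_t,v_t-y\rangle,\qquad g_t=h_t(x_t),\qquad a_t\in\arg\max_{y\in S_t}h_t(y),\qquad H_t=h_t(a_t).$$

Thus $g_t$ is the normalized FW gap and $H_t\ge g_t$ is the normalized pairwise gap. An update $x_{t+1}=x_t+\gamma_t\Delta_t$ has one of three forms:

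| Step | $\Delta_t$ | $\lambda_{t+1}$ |
|---|---|---|
| FW | $v_t-x_t$ | $\lambda_t+\gamma_t(\mathbf 1_{v_t}-\lambda_t)$ |
| away | $x_t-a_t$ | $\lambda_t+\gamma_t(\lambda_t-\mathbf 1_{a_t})$ |
| pairwise, with $b_t\in S_t\cup\{v_t\}$ | $b_t-a_t$ | $\lambda_t+\gamma_t(\mathbf 1_{b_t}-\mathbf 1_{a_t})$ |

The step size $\gamma_t\ge0$ must keep $\lambda_{t+1}$ nonnegative. In each case,

$$|\lambda_{t+1}(A)-\lambda_t(A)|\le\gamma_t\quad\text{for every set }A. \tag{2}$$

**Definition 1.** Let $0<\omega\le\frac12$. A run of such steps is *$\omega$-corrective* if, at every step,

$$f(x_{t+1})\le f(x_t)\qquad\text{and}\qquad\langle n_t,\Delta_t\rangle\ge\omega H_t. \tag{3}$$

With any monotone step sizes, all three methods are $\frac12$-corrective:

- **PFW** always takes the pairwise step with $b_t=v_t$, so $\langle n_t,\Delta_t\rangle=H_t$.
- **AFW** takes whichever of the FW and away directions has the larger value of $\langle n_t,\Delta_t\rangle$. The two values sum to $H_t$.
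- **BPCG** chooses in the same way between the FW direction and the pairwise direction with $b_t\in\arg\min_{S_t}h_t$. Since $h_t(b_t)\le g_t$, the two values sum to at least $H_t$.

The geometry of $\mathcal X$ enters through the following estimates.

**Lemma 2 (Geometry).** [↓] For $y\in\partial\mathcal X$ and $z\in\mathcal X$,

$$\|z-v_t\|^2\le2h_t(z),\qquad\|y-v_t\|^2\ge2\beta h_t(y), \tag{4}$$

$$h_t(y)-h_t(z)\le\|y-z\|\sqrt{2h_t(y)/\beta}. \tag{5}$$

Furthermore,

$$g_t\ge g_t-h_t(p)\ge\frac{r_t^2}{\|\nabla f(x_t)\|}\ge\frac{r_t}{2\sqrt\kappa}, \tag{6}$$

$$\mathbb E_t\|Y-p\|^2\le2r_t. \tag{7}$$

For comparison with our lower bounds, we record what the argument of Garber & Hazan (2015) gives when combined with the usual count of drop steps.

**Proposition 3.** [↓] From a boundary start, AFW and BPCG with exact line search or short steps satisfy $r_t\le256\kappa/t$ for all $t\ge1$.

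## 3 Controlling the Jumps

Fix an $\omega$-corrective run on a boundary instance. We use the following constants, which depend only on $\kappa,\beta,\omega$ and are not optimized:

$$\eta=\frac{\omega\beta}8,\quad w=\frac{\eta^3}{16},\quad c_1^2=\frac{\beta}{8\sqrt\kappa},\quad C_1=\frac4{\sqrt{\omega\beta}},\quad c_2=\frac{c_1^2}{C_1},$$

$$\theta=\frac{\beta c_2^2}8,\quad c_3^2=\frac\theta{8\sqrt\kappa},\quad C_0=\frac{2\sqrt\kappa}\theta,\quad K=\max\Big\{\frac2{wc_1^2},\frac8{\eta c_3^2}\Big\}.$$

They satisfy $\theta\le\omega\beta/2$, $\;2c_3\le c_2\le c_1\le1$, and $C_0c_3^2=\frac14$.

We call step $t$ a *jump* if it is an FW step with $\|v_t-x_t\|^2<\theta g_t$. This is a geometric substitute for the definition by contraction factors in Halbey et al. (2026a). All other steps are *regular*. Regular steps move little weight, and regular FW steps place it far from $p$.

**Lemma 4 (Regular steps).** [↓] A regular step has $\gamma_t\le C_0r_t$. A regular FW step with $r_t\le c_3^2$ has $\|v_t-p\|\ge c_3\sqrt{r_t}$.

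Vanilla FW can jump regardless of how its iterate is decomposed. Under (3), a jump requires the active set to be spread out at exactly the scale $\sqrt{r_t}$.

**Lemma 5 (Active set at a jump).** [↓] Suppose that step $t$ is a jump.

1. Every ball of radius $c_1\sqrt{r_t}$ has $\lambda_t$-weight at most $1-\eta$. In particular, so does every atom.
2. If $r_t\le c_3^2$, then $\|v_t-p\|\le c_2\sqrt{r_t}$ and $S_t\subset B_{C_1\sqrt{r_t}}(p)$.

A jump thus undermines the condition that permitted it. It concentrates weight near $p$ and, unless $\gamma_t=1$, leaves the outer atoms active. To quantify this, define

$$W(s,t)=\sum_{\substack{s\le j<t\\ j\text{ regular}}}\gamma_j,\qquad P(s,t)=\prod_{\substack{s\le j<t\\ j\text{ jump}}}(1-\gamma_j).$$

Call a jump *large* if $\gamma_t>1-\eta/4$.

**Lemma 6 (Jumps do not accumulate).** [↓] Let $s$ be a jump with $r_s\le c_3^2$, and let $t\ge s$. If $W(s,t)\le w$ and $[s,t)$ contains no large jump, then $P(s,t)\ge\eta^2/8$ and $r_s\le Kr_t$.

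A large jump can gain an arbitrary factor. However, it creates an atom so heavy that further jumps are blocked until regular steps have drained some of its weight.

For AFW, much of this work must happen while the residual stays within a constant factor. Call a pair $j<t$ a *plateau* if $W(j,t)\ge w$ and $r_j\le Kr_{t-1}$. Lemma 4 gives $W(j,t)\le C_0tr_j$, so every plateau satisfies

$$r_{t-1}\ge\frac{w}{C_0K\,t}. \tag{8}$$

**Lemma 7 (Plateaus).** [↓] Let $s<t$ with $0<r_t\le r_s\le c_3^2$. Suppose that every step in $[s,t)$ is an away step or a regular FW step. Put $R=\sqrt{8r_t/\eta}$, and assume one of the following:

1. $\lambda_s(B_R(p))=0$.
2. Some atom $z$ has $\lambda_s(z)>1-\eta/4$, and $t$ is the first time after $s$ with $\lambda_t(z)\le1-\eta$.

Then $(j,t)$ is a plateau for some $j\in[s,t)$.

## 4 Lower Bound

**Theorem 8 (Lower Bound).** [↓] Consider any $\omega$-corrective run on any boundary instance, and suppose that $p\notin S_t$ for all $t$.

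**(a)** The errors satisfy

$$\sum_{t\ge0}\sqrt{f(x_t)-f(p)}=\infty.$$

In particular, $\limsup_t t^2(\log t)^{2+\zeta}(f(x_t)-f(p))=\infty$ for every $\zeta>0$.

**(b)** If the run uses only FW and away steps, then

$$\limsup_{t\to\infty}\;t^2\big(f(x_t)-f(p)\big)\ge c\,\mu\alpha^2,$$

where $c>0$ depends only on $L/\mu$, $\beta/\alpha$ and $\omega$.

The step sizes may be random, or chosen with full knowledge of the instance. No such statement holds for vanilla FW, as a perturbation of the two-step termination of Halbey et al. (2026a) shows. On $(\mathcal P_B)$, start off the line through $0$ and $p$. The step $\gamma_0=r_0/(1+r_0)$ lands on that line at $p/(1+r_0)$ and strictly decreases $f$. A slightly different step makes $v_1$ arbitrarily close to $p$ but distinct from it. Taking $\gamma_1=1$ and repeating gives monotone runs that converge arbitrarily fast without activating $p$. The selection inequality in (3) is therefore essential.

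Under exact line search, AFW can add $p$ to its active set only by an FW step to $p$, which solves the problem. Theorem 8 and Proposition 3 thus give a dichotomy.

**Corollary 9.** On every boundary instance and from every boundary start, AFW with exact line search either reaches $p$ in finitely many steps or satisfies

$$c\,\mu\alpha^2\le\limsup_{t\to\infty}\;t^2\big(f(x_t)-f(p)\big)\le2^{15}\,\frac{L^2\alpha^2}{\mu}.$$

From a boundary start $x_0\ne p$, the hypothesis of Theorem 8 can fail only if the LMO outputs the exact solution. A small perturbation of the set removes this coincidence for almost all starts. In the next statement, ties are broken by a fixed order of the step types and by the age of the atoms.

**Proposition 10 (Perturbed instances).** [↓] Consider a boundary instance with $\mathcal X=\{F\le0\}$, where $F\in C^2(\mathbb R^d)$ is smooth and strongly convex. There are $C^\infty$ functions $\varphi$ with $\varphi(p)=0$ and arbitrarily small $C^2$ norm such that:

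- $(f,\{F+\varphi\le0\})$ is a boundary instance.
- On this instance, AFW, PFW and BPCG with exact line search or short steps never activate $p$, for almost every boundary start.

Theorem 8 is asymptotic. Our last result applies at a prescribed horizon and has no exceptional case. It assumes that steps do not overshoot:

$$\langle\nabla f(x_{t+1}),\Delta_t\rangle\le0. \tag{9}$$

Exact line search and short steps both satisfy (9).

**Theorem 11 (Prescribed horizon).** [↓] Run either PFW on any boundary instance, or any of AFW, PFW and BPCG on $(\mathcal P_B)$. Assume (9), and use a boundary start with $\delta=\|x_0-p\|>0$. Then

$$f(x_t)-f(p)\ge\frac{\mu\delta^4}{32\alpha^2}\qquad\text{for all }t<\frac{c'\alpha^2}{\delta^2},$$

where $c'>0$ depends only on $L/\mu$ and $\beta/\alpha$.

On $(\mathcal P_B)$, every boundary start with $3\varepsilon^{1/4}<\delta<6\varepsilon^{1/4}$ therefore needs at least $c'/(36\sqrt\varepsilon)$ iterations to reach error $\varepsilon$. The distance from the start to $p$ only has to be correct within a factor of two.

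## 5 Conclusion and Future Work

On smooth, strongly convex instances with the unconstrained minimizer on the boundary, AFW, PFW and BPCG cannot improve the exponent $2$ along any monotone run that does not activate the minimizer. They therefore miss the $\mathcal O(t^{-4})$ rate available to LMO methods (Pokutta, 2026b) on each such run.

**Future work.** We do not know whether part (b) of Theorem 8 extends to PFW and BPCG with exact line search, or when its $\limsup$ can be replaced by a $\liminf$. We also have not shown that the starts activating $p$ form a null set on the unperturbed ball. Finally, the corresponding question for uniformly convex sets is not covered by our argument.

## A Problem setup

All proofs use the normalization of Section 2. We omit the index $t$ when only one step is involved.

**Proof of Lemma 2.** The point $z$ lies in $B_1(v-n)$, and $y$ is not interior to $B_\beta(v-\beta n)$. Expanding the two squared distances gives (4).

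Let $m$ be the outer unit normal at $y$. The point $y-\beta m+\beta n$ belongs to $\mathcal X$, so $h$ is nonnegative there. This means

$$h(y)\ge\beta(1-\langle n,m\rangle)=\tfrac\beta2\|n-m\|^2.$$

Since $\langle m,z-y\rangle\le0$, we have $h(y)-h(z)=\langle n,z-y\rangle\le\langle n-m,z-y\rangle$. Cauchy–Schwarz gives (5).

Convexity gives $r^2\le\langle\nabla f(x),x-p\rangle=\|\nabla f(x)\|(g-h(p))$. With $h(p)\ge0$ and (1), this proves (6).

Finally, let $n_p$ be the outer unit normal at $p$. The enclosing ball at $p$ gives $\|z-p\|^2\le2\langle n_p,p-z\rangle$ on $\mathcal X$. Averaging yields $\mathbb E\|Y-p\|^2\le2\|p-x\|\le2r$. ∎

**Proof of Proposition 3.** Let $\bar\gamma=\|\nabla f(x)\|\langle n,\Delta\rangle/(2\kappa\|\Delta\|^2)$ be the unclipped short step. The vector $\Delta$ is a difference of two points of $\mathcal X$ with $h\le H$, so $\|\Delta\|^2\le8H$ by (4). If $\bar\gamma$ is feasible, both rules decrease $f$ by at least

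$$\frac{\|\nabla f(x)\|^2\langle n,\Delta\rangle^2}{4\kappa\|\Delta\|^2}\ge\frac{\|\nabla f(x)\|^2H}{128\kappa}\ge\frac{r^3}{64\kappa},$$

using (6) and (1). An FW step with $\bar\gamma>1$ decreases $f$ by at least $\|\nabla f(x)\|g/2\ge r^2/2$. This also exceeds $r^3/(64\kappa)$, since $r\le2\sqrt\kappa$. In both cases $1/r$ increases by at least $1/(128\kappa)$.

In the remaining case, an away or pairwise step has $\bar\gamma$ infeasible. Since $f$ strictly decreases along $\Delta$ up to $\bar\gamma$, both rules take the maximal step and delete $a$. Only FW steps add atoms in AFW and BPCG, so this happens in at most $t/2$ of the first $t$ steps. Hence $1/r_t\ge t/(256\kappa)$. ∎

## B Controlling the jumps

**Proof of Lemma 4.** Strong convexity gives

$$f(x+\gamma\Delta)\ge f(x)-\gamma\|\nabla f(x)\|\langle n,\Delta\rangle+\gamma^2\|\Delta\|^2.$$

By monotonicity and (1), $\gamma\le2\sqrt\kappa\,r\,\langle n,\Delta\rangle/\|\Delta\|^2$. It suffices to bound $\langle n,\Delta\rangle/\|\Delta\|^2$ by $1/\theta$.

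For a regular FW step, this is the definition. Otherwise $\Delta=z-a$ for some $z\in\mathcal X$, and (5) and (3) give

$$\langle n,\Delta\rangle^2\le\frac{2H}\beta\|\Delta\|^2\le\frac{2\langle n,\Delta\rangle}{\omega\beta}\|\Delta\|^2.$$

The ratio is thus at most $2/(\omega\beta)\le1/\theta$.

For a regular FW step, (6) also gives $\|v-x\|^2\ge\theta g\ge4c_3^2r$. If $r\le c_3^2$, then $\|v-p\|\ge2c_3\sqrt r-r\ge c_3\sqrt r$. ∎

**Proof of Lemma 5.** For an FW step, (3) reads $H\le g/\omega$. By (4), all atoms lie within $\sqrt{2g/\omega}$ of $v$. Again by (4), the variance of $\lambda$ satisfies

$$\sigma^2=\mathbb E\|Y-v\|^2-\|x-v\|^2\ge(2\beta-\theta)g\ge\tfrac32\beta g.$$

Suppose that a ball of radius $c_1\sqrt r$ has weight $1-m$. Its squared diameter is $4c_1^2r\le\beta g$, by (6). Two independent samples $Y,Y'$ both lie in it except with probability at most $2m$, and always $\|Y-Y'\|^2\le8g/\omega$. Therefore

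$$3\beta g\le2\sigma^2=\mathbb E\|Y-Y'\|^2\le\beta g+\frac{16mg}\omega.$$

Thus $m\ge\eta$, which proves part 1.

By (7), $\sigma^2\le2r$, so $g\le2r/\beta$. For $r\le c_3^2$ we obtain

$$\|v-p\|\le\sqrt{\theta g}+r\le(c_2/2+c_3)\sqrt r\le c_2\sqrt r.$$

Every atom is then within $\sqrt{2g/\omega}+c_2\sqrt r\le(C_1/2+c_2)\sqrt r\le C_1\sqrt r$ of $p$. ∎

**Proof of Lemma 6.** Define the two outer regions

$$O_1=\{y:\|y-p\|>c_1\sqrt{r_s}\}\;\subset\;O_2=\{y:\|y-p\|>c_2\sqrt{r_s}\}.$$

By Lemma 5, $\lambda_s(O_1)\ge\eta$, and $v_j\notin O_2$ at every jump $j\ge s$. A jump therefore multiplies the weight of each region by $1-\gamma_j$. A regular step changes it by at most $\gamma_j$. Consequently,

$$|\lambda_j(O_i)-P(s,j)\lambda_s(O_i)|\le W(s,j)\le w\qquad(s\le j\le t,\ i=1,2). \tag{10}$$

We prove $P(s,j)\ge\eta^2/8$ by induction on $j\in[s,t]$. Whenever this bound holds, (10) gives

$$\lambda_j(O_1)\ge\eta^3/8-w=w. \tag{11}$$

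The bound is trivial for $j=s$, and regular steps leave $P$ unchanged. Let $j<t$ be a jump. By (11), some atom of $S_j$ lies in $O_1$, so Lemma 5(2) yields $C_1\sqrt{r_j}\ge c_1\sqrt{r_s}$. Equivalently, $c_1\sqrt{r_j}\ge c_2\sqrt{r_s}$. Lemma 5(1) and (10) now give

$$\eta\le\lambda_j(O_2)\le P(s,j)+w.$$

Hence $P(s,j)\ge\eta/2$. The jump is not large, so $P(s,j+1)\ge\eta^2/8$, completing the induction.

Finally, (7) and (11) give $2r_t\ge wc_1^2r_s$, and so $r_s\le Kr_t$. ∎

**Proof of Lemma 7.** Write $B=B_R(p)$. By (7) and Markov's inequality, $\lambda_t(B)\ge1-\eta/4$.

Let $j$ be the first index at least $s$ with $c_3^2r_j\le R^2$. Then $j\le t$ and $r_j\le Kr_t\le Kr_{t-1}$. By Lemma 4, all FW steps in $[s,j)$ move toward points outside $B$. It remains to prove $W(j,t)\ge w$, which also forces $j<t$.

Under assumption 1, we have $\lambda_j(B)=0$, since away steps add no atoms. Then (2) gives $W(j,t)\ge1-\eta/4\ge w$.

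Now consider assumption 2. An away step has $H-g\ge\omega H$ and $g\ge\lambda(a)H$, so

$$\lambda(a)\le1-\omega\quad\text{in every away step}. \tag{12}$$

Thus no away step in $[s,t)$ has $a=z$.

We claim that the ratio $\lambda(B\setminus\{z\})/\lambda(z)$ does not increase between times $s$ and $j$. An FW step there has $\gamma\le C_0c_3^2=\frac14$. It multiplies the numerator by $1-\gamma$ and the denominator by at least $1-\gamma$. An away step multiplies the numerator by at most $1+\gamma$ and the denominator by exactly $1+\gamma$. This proves the claim, and hence

$$\lambda_j(B\setminus\{z\})\le\frac{\eta/4}{1-\eta/4}\le\frac\eta3.$$

On the other hand, $\lambda_t(B\setminus\{z\})\ge(1-\eta/4)-(1-\eta)=3\eta/4$. By (2), $W(j,t)\ge5\eta/12\ge w$. ∎

## C Proof of the lower bound

### C.1 Proof of Theorem 8

Since $p\notin S_t$ and $p$ is an extreme point, $r_t>0$ for all $t$.

**Part (a).** Suppose that $\sum_tr_t<\infty$. By Lemma 4, there is a $T$ with $r_T\le c_3^2$ and $W(T,\infty)\le w$. We first show that $\sum_t\gamma_t<\infty$. This is clear if there are finitely many jumps, so assume that there are infinitely many.

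No jump $j\ge T$ is large. Otherwise, by (2), the atom $v_j$ would have weight at least $1-\eta/4-w>1-\eta$ at the next jump, contradicting Lemma 5(1). Fix a jump $s\ge T$. Lemma 6 gives $P(s,t)\ge\eta^2/8$ for all $t\ge s$. The step sizes of the jumps from $s$ onward thus sum to at most $\log(8/\eta^2)$.

Now choose $T'$ with $\sum_{t\ge T'}\gamma_t\le\frac12$. By (2), $\lambda_t(S_{T'})\ge\frac12$ for all $t\ge T'$. Then (7) gives

$$r_t\ge\tfrac14\operatorname{dist}(p,S_{T'})^2>0\qquad(t\ge T'),$$

which contradicts summability. The logarithmic statement follows because $\sum_{t\ge2}t^{-1}(\log t)^{-1-\zeta/2}$ converges.

**Part (b).** We may assume that $r_t\to0$, and we consider only times with $r_t\le c_3^2$. By (8), it suffices to find plateaus with arbitrarily late endpoints. There are three cases.

*There are finitely many jumps.* Fix $s$ after the last one. Since $p\notin S_s$ and $r_t\to0$, assumption 1 of Lemma 7 holds for all large $t$.

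*There are infinitely many large jumps.* Let $s-1$ be any of them, and put $z=v_{s-1}$. Then $\lambda_s(z)>1-\eta/4$, so $z\ne p$, and (7) gives $\lambda_t(z)\to0$. Let $t$ be the first time after $s$ with $\lambda_t(z)\le1-\eta$. By Lemma 5(1), there is no jump in $[s,t)$. Lemma 7 applies with assumption 2.

*There are infinitely many jumps, but finitely many large ones.* Let $s$ be any jump after all the large ones. If $W(s,\infty)\le w$, Lemma 6 would give $r_t\ge r_s/K$ for all $t\ge s$, which is impossible. So there is a first $t$ with $W(s,t)>w$. Lemma 6 applied at time $t-1$ gives $r_s\le Kr_{t-1}$. Hence $(s,t)$ is a plateau.

In every case, $\limsup_ttr_t\ge w/(C_0K)$. In the original units the error equals $\mu\alpha^2r_t^2/2$, so we can take $c=w^2/(2C_0^2K^2)$. ∎

### C.2 Proof of Proposition 10

Choose a unit vector $e\perp\nabla F(p)$ and a $C^\infty$ function $\chi$ supported in $B_1(0)$ with $\chi(0)=1$. For small $\sigma>0$, let the $\xi_k$ be independent and uniform on $[0,\sigma2^{-k^2}]$. Put

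$$\varphi(x)=\sum_{k\ge1}\xi_k\,\langle e,x-p\rangle\,\chi\big(2^k(x-p)\big).$$

The series converges with all derivatives. It and its partial sums have $C^2$ norm $\mathcal O(\sigma)$.

Fix a point $o$ with $F(o)<0$. For small $\sigma$, the function $\tilde F=F+\varphi$ is negative at $o$, and $mI\preceq\nabla^2\tilde F\preceq MI$ for some $0<m\le M$. At a zero $y$ of $\tilde F$, the quadratic bounds on $\tilde F$ give inner and outer tangent balls of radii $\|\nabla\tilde F(y)\|/M$ and $\|\nabla\tilde F(y)\|/m$. The gradient does not vanish on the compact zero set, so $\tilde{\mathcal X}=\{\tilde F\le0\}$ defines a boundary instance. The same holds for the partial sums. The normal of $\tilde{\mathcal X}$ at $p$ is parallel to

$$\nabla F(p)+\Big(\sum_k\xi_k\Big)e. \tag{13}$$

Fix a method, a step-size rule, and a ray from $o$ that misses $p$. Start where this ray meets $\partial\tilde{\mathcal X}$. Let $E_{t,k}$ be the event that $x_0,v_0,\dots,v_{t-1}$ lie outside $B_{2^{-k}}(p)$ and $v_t=p$. If the LMO ever returns $p$, one of these countably many events occurs.

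Let $\mathcal X'$ be the set obtained by deleting the terms of $\varphi$ with index at least $k$. The two defining functions agree outside $B_{2^{-k}}(p)$. On $E_{t,k}$, the points $x_0,v_0,\dots,v_{t-1}$ are therefore boundary points of $\mathcal X'$ with unchanged normals. LMO answers are unique, so the runs on the two sets agree up to $x_t$.

On $E_{t,k}$, the vector $n_t$ thus equals a function of $\xi_1,\dots,\xi_{k-1}$, and it must also be parallel to (13). Given all $\xi_i$ with $i\ne k$, this holds for at most one value of $\xi_k$. Hence $E_{t,k}$ has probability zero.

The run is a Borel function of the ray and of $(\xi_k)$. By Fubini's theorem, almost every $\varphi$ has the required property for almost every ray. Radial projection from $o$ preserves null sets, which proves the claim. ∎

### C.3 Proof of Theorem 11

By convexity, (9) implies monotonicity, so the run is $\frac12$-corrective. Take $\omega=\frac12$. Let $\tau\le\infty$ be the first time with $\lambda_\tau(x_0)\le1-\eta$. For $t<\tau$, inequality (7) gives $r_t\ge\delta^2/4$, which is the claimed error bound. It remains to show that $\tau\ge c'/\delta^2$. Since $\tau\ge1$, taking $c'\le1/400$ lets us assume $\delta\le1/20$.

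**Step 1: progress per unit of weight.** Put $G=\|\nabla f(x_t)\|\langle n_t,\Delta_t\rangle$. By (1) and (3), $G\ge r_tH_t$. Strong convexity and (9) give $\gamma_t\|\Delta_t\|^2\le G/2$. Since $f$ is nonincreasing along the step, smoothness yields

$$f(x_{t+1})\le f\Big(x_t+\frac{\gamma_t}\kappa\Delta_t\Big)\le f(x_t)-\frac{\gamma_tG}{2\kappa}.$$

Using $r_t+r_{t+1}\le2r_t$, we obtain

$$\gamma_tH_t\le4\kappa(r_t-r_{t+1}). \tag{14}$$

**Step 2: reduction to a gap estimate.** We will show that every step $t<\tau$ that lowers the weight of $x_0$ satisfies

$$H_t\ge\frac{c_4r_t^2}{\delta^2},\qquad c_4=\frac\beta{18\kappa}. \tag{15}$$

Assume this for now, and put $\rho=16\kappa\delta^2/(c_4\eta)$. By (2), (14) and (15), the steps $t<\tau$ with $r_t\ge\rho$ remove from $x_0$ a total weight of at most

$$\frac{4\kappa\delta^2}{c_4}\sum_{t:\,r_t\ge\rho}\frac{r_t-r_{t+1}}{r_t^2}\le\frac{4\kappa\delta^2}{c_4}\int_0^\infty\frac{dr}{\max\{r,\rho\}^2}=\frac\eta2.$$

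All steps before $\tau$ are regular by Lemma 5(1), so each remaining step removes at most $C_0\rho$. Thus $\tau\ge\eta/(2C_0\rho)$, which has the required form.

By (12), away steps before $\tau$ do not lower the weight of $x_0$. A pairwise step that lowers it has $a_t=x_0$. In that case, (6) and (5) give

$$\frac{r_t}{2\sqrt\kappa}\le h_t(x_0)-h_t(p)\le\delta\sqrt{2H_t/\beta},$$

which implies (15). This finishes the proof for PFW. Only FW steps on $(\mathcal P_B)$ remain.

**Step 3: on the ball, all atoms stay on one side of $x_0$.** Here $\kappa=\beta=1$ and $\eta=1/16$. Put $u_t=p-x_t$, so that $v_t=u_t/r_t$. The run stays in the plane spanned by $x_0$ and $p$. Choose coordinates with $x_0=(1,0)$ and $p=(\cos\psi_p,\sin\psi_p)$, where $0<\psi_p<0.06$. Write $\psi_y$ for the angle of a unit vector $y$, and use superscripts for coordinates. On the circle,

$$h(y)=\tfrac12\|y-v\|^2=1-\cos(\psi_y-\psi_v).$$

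We claim that, for $t<\tau$, all points of $S_t\cup\{v_t\}$ have angles in $[0,\pi/2+\psi_p]$. Feasibility gives $\langle u_t,p\rangle\ge0$, so it suffices to maintain $u_t^{(2)}\ge0$. This holds at $t=0$. Assume the claim at some $t<\tau$. We first show that

$$\Delta^{(1)}\le0\quad\text{or}\quad\Delta^{(2)}\le0. \tag{16}$$

*FW step.* We have $H\le2g\le2h(x_0)+2\eta H$, so $H\le4h(x_0)$. Every atom $y$ thus satisfies $\|y-v\|\le2\|x_0-v\|$ and $\|y-x_0\|\le3\|v-x_0\|$. Hence

$$2\Delta^{(1)}=\mathbb E\|Y-x_0\|^2-\|v-x_0\|^2\le(9\eta-1)\|v-x_0\|^2\le0.$$

*Away or pairwise step with $a=x_0$.* Here $\Delta^{(1)}\le0$, because $x_0$ maximizes the first coordinate.

*Away or pairwise step with $a\ne x_0$.* Since $h(a)\ge h(x_0)$ and $\psi_a>0$, we have $\psi_a\ge2\psi_v$. As $a$ is farthest from $v$, it has the largest angle in $S_t\cup\{v_t\}$.

- For an away step, $\Delta^{(2)}\le\eta\psi_a-\sin\psi_a\le0$, since $\psi_a<2$.
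- For a pairwise step, $\Delta^{(2)}=\sin\psi_b-\sin\psi_a$, which is nonpositive if $\psi_a\le\pi/2$. Otherwise $\psi_a-\psi_v>\pi/4$, so $H>0.28$. Since $h$ is $1$-Lipschitz in the angle, (3) gives $\psi_a-\psi_b\ge H/2>2\psi_p$. Thus $\psi_a+\psi_b\le\pi$, and again $\Delta^{(2)}\le0$.

This proves (16). If $\Delta^{(2)}\le0$, then $u_{t+1}^{(2)}\ge u_t^{(2)}\ge0$. Otherwise $\Delta^{(1)}\le0<\Delta^{(2)}$. Suppose then that $u_{t+1}^{(2)}<0$. The inequality $\langle u_{t+1},p\rangle\ge0$ forces $u_{t+1}^{(1)}>0$. Hence $\langle u_{t+1},\Delta\rangle<0$, contradicting (9). The claim follows.

**Step 4: the gap estimate on the ball.** On the arc from Step 3, $\|y-x_0\|=\sin\psi_y/\cos(\psi_y/2)\le2y^{(2)}$. Moreover, $\mathbb E_tY^{(2)}=x_t^{(2)}\le p^{(2)}\le\delta$. Therefore $\mathbb E_t\|Y-p\|\le3\delta$. By (5),

$$r_t=\langle v_t,p-x_t\rangle=\mathbb E_t\big[h_t(Y)-h_t(p)\big]\le3\delta\sqrt{2H_t}.$$

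This is (15), and the proof is complete. ∎
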